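# A nucleation threshold for heat bath community detection in dense noisy networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communities the heat bath algorithm for the absolute Potts model can quickly identify. The network has $N$ nodes, $q$ equally likely communities, and fixed edge densities $p>r>0$ inside and between communities. The algorithm starts from singletons, its temperature is bounded, and its resolution stays a fixed amount above the noise level. Both parameters may otherwise vary freely in response to the partitions and energies seen so far. With single node moves and between two and polylogarithmically many sweeps, the best schedule has a sharp threshold at
$$\log q=\sqrt{2\log(p/r)\,\log N}.$$
Below the threshold, two sweeps recover the planted partition exactly. Above it, no cluster in the run holds more than $O(\sqrt{\log N})$ nodes of any community. Merging clusters can raise the constant by at most a factor $\sqrt{9/8}$. When $\log q\gg\sqrt{\log N}$, the failure lasts for $q^{1-o(1)}$ sweeps, with or without merges.

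## I. INTRODUCTION

Many methods of community detection minimize a Potts energy by moving nodes between clusters [1]. Like other random optimization problems, this task has easy, hard and unsolvable phases [2]. A given solver may, however, fail well before the problem itself becomes hard.

Hu, Ronhovde and Nussinov [3] mapped these phases for the absolute Potts model [4], running a heat bath algorithm on dense communities obscured by random edges. For $q$ decoupled cliques of size $l$, they estimated that equilibrium order is lost at $T_\times\simeq(l-1)/\log q$. They concluded that annealing gets around the disorder caused by large $q$, while strong noise remains an obstacle. Their simulations also showed the easy phase shrinking as $N$ grows at fixed $q/N$.

We ask how far a better choice of temperatures and resolutions can extend the easy phase. At any fixed positive noise, the limit for short runs is $q=\exp\Theta(\sqrt{\log N})$, and for node moves we find the constant. This is smaller than every power of $N$. The obstruction belongs to the dynamics, since counting common neighbours recovers the partition up to $q$ of order $\sqrt{N/\log N}$ [5].

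Earlier rigorous work treats other regimes. Local search is known to find planted bisections [6,7]. For fixed $q\ge3$, Bhamidi *et al.* [8] showed that low temperature dynamics for modularity escapes exponentially slowly from a bad initial partition. Kučera [9] showed that one-pass greedy colouring fails on random multipartite graphs with polynomially many parts. Following Jerrum [10], Chen, Mossel and Zadik [11] showed that the Metropolis process misses a single planted clique of size $N^a$, $a<1$. Their bounds for the empty start cover inverse temperatures $o(\log N)$ and $\omega(\log N)$. Chen, Mikulincer, Reichman and Wein [12] handled adaptive schedules for independent sets, on graphs built for that purpose.

The time bounds of Refs. [8,10–12] are superpolynomial, and ours is not. Ours applies to the planted partition model itself, from the usual initial state, for adaptive schedules down to $T=0$, and it locates a sharp threshold. We know of no earlier result that does this.

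The underlying balance between entropy and edge density is the one found for cliques in Refs. [10,11]. Our lower bound uses no equilibrium estimate. It rests on the observation that deleting an edge that never lies inside a cluster cannot change a run. One counting step is modelled on the encoding arguments of Refs. [13,14]. The recovery proof uses a race of the kind familiar from strongly reinforced urns [15].

Sections II and III define the algorithm and the graphs, and Sec. IV states the results. Section V proves the lower bound, with two lemmas deferred to Appendices A and B. Section VI proves recovery below the threshold.

## II. POTTS HAMILTONIAN AND HEAT BATH ALGORITHM

For a graph with adjacency matrix $A$ and a resolution $\gamma>0$, the Hamiltonian is
$$H=-\sum_{u<v}J_{uv}\,\delta(\sigma_u,\sigma_v),\qquad J_{uv}=A_{uv}-\gamma(1-A_{uv}).\tag{1}$$
A *cluster* is the set of nodes sharing a spin value. We reserve *community* for the planted groups. For disjoint sets write $h(B,C)=\sum_{u\in B,\,v\in C}J_{uv}$.

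The algorithm starts with every node alone. A *step* removes a block $B$ of nodes from its cluster and places it in an option $C$ with probability proportional to $e^{h(B,C)/T}$. The options are the remaining clusters and one empty cluster. In the variant of Ref. [3], only the clusters adjacent to $B$, its own cluster and the empty one are offered. At $T=0$ the step maximizes $h$, breaking ties at random, possibly with priority for staying.

A *node sweep* treats every node once as a block. A *merge sweep* treats every cluster present at its start once as a block. Reference [3] does not spell out its merge step, and this is our reading of it. A *round* is a node sweep, optionally followed by a merge sweep.

A *schedule* chooses $T$, $\gamma$ and the next block of the sweep at every step. It may use random numbers independent of the graph, the partitions visited so far, and the edges inside their clusters. Greedy descent, constant temperature, annealing and reheating in response to the energy are all included.

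## III. CONSTRUCTION OF THE EMBEDDED GRAPHS

Each node independently receives label $a$ with probability $\pi_a\le1/q$, where $q\le N$. The community $V_a$ consists of the nodes with label $a$. Uniform labels give $q$ communities. Unequal probabilities allow size distributions such as the power law of Ref. [3], and $N/q$ then bounds the expected sizes.

Pairs are joined independently, with probability $p=p_{in}$ inside a community and $r=p_{out}$ otherwise. We fix $0<r<p\le1$ and put
$$K=p/r,\qquad\kappa=\log K.$$
Equivalently, take independent random graphs $G_0$ and $G_1$ of densities $r$ and $(p-r)/(1-r)$. The graph $G$ consists of $G_0$ together with the edges of $G_1$ that lie inside communities.

Logarithms are natural, and "w.h.p." means with probability tending to one as $N\to\infty$.

## IV. THE NUCLEATION TRANSITION

### A. Many communities

The condition $\gamma>r/(1-r)$ says that unrelated nodes repel on average. For the value $\gamma=1$ used in Ref. [3], it reads $p_{out}<1/2$.

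**Theorem 1.** *Fix $\gamma_0>r/(1-r)$. There is a constant $c_0=c_0(p,r,\gamma_0)$ with the following property. Run $R\ge1$ rounds of either variant of the algorithm, under any schedule with $\gamma\ge\gamma_0$ and $0\le T\le T_{\max}$. Put $\xi=\sqrt2$ if there are no merge sweeps, and $\xi=3/2$ otherwise. If*
$$q\ge c_0\,R\,(1+T_{\max})(\log N)^3\exp\!\big(\xi\sqrt{\kappa\log N}\big),\tag{2}$$
*then w.h.p. every cluster at every step has at most $c_0(1+T_{\max})\log N$ nodes, and at most $c_0\sqrt{\log N}$ nodes of any one community.*

Here $R$ and $T_{\max}$ may depend on $N$. As an example, take uniform labels, $q=N^a$ with $0<a<1$, $\gamma=1$, $r<1/2<p$, and bounded temperatures. The planted partition has energy $-\Theta(N^{2-a})$, while the run stays at energy at least $-O(N\log N)$ for $N^{a-o(1)}$ rounds.

### B. Few communities

For $\gamma>r/(1-r)$, define $T(\gamma)>0$ and $\phi(\gamma)$ by
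$$re^{1/T}+(1-r)e^{-\gamma/T}=1,\qquad \phi=pe^{1/T}+(1-p)e^{-\gamma/T}.\tag{3}$$
Convexity in $1/T$ gives a unique solution, and $e^{1/T(\gamma)}$ increases to $1/r$ as $\gamma\to\infty$. Since $\phi=1+(p-r)(e^{1/T}-1)/(1-r)$, the function $\phi$ exceeds one and increases to $K$.

**Theorem 2.** *Fix $0<\delta<1$ and $r/(1-r)<\gamma_0<p/(1-p)$, and let the labels be uniform. Run two node sweeps with all clusters offered. In the first sweep, visit the nodes in increasing order, postponing to the end any node that another node has already joined. The final partition is w.h.p. the planted one in each of the following cases.*

*(a) $\log q\le(1-\delta)\sqrt{2\log\phi(\gamma_0)\,\log N}$, and the parameters are held at $\gamma=\gamma_0$, $T=T(\gamma_0)$.*

*(b) $\log q\le(1-\delta)\sqrt{2\kappa\log N}$, and the parameters follow the schedule of Sec. VI A. This schedule uses at most two values of $\gamma$, keeps $\gamma\ge\gamma_0$ and $T\le T(\gamma_0)$, and depends only on $N,q,p,r,\delta,\gamma_0$.*

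For node moves with $2\le R\le(\log N)^{O(1)}$, Theorems 1 and 2(b) match. Table I collects the constants.

| Algorithm | Result | Value of $x$ | $p=0.95,\ r=0.3$ |
|---|---|---|---|
| Node moves, $\gamma=1$, $T=1/\log\frac{1-r}{r}$ | succeeds below | $\sqrt{2\log\phi(1)}$ | 1.269 |
| Node moves, best schedule | sharp threshold | $\sqrt{2\kappa}$ | 1.518 |
| With merges, any schedule | fails above | $\frac32\sqrt\kappa$ | 1.610 |

TABLE I. Boundaries in $x=\log q/\sqrt{\log N}$, for bounded temperature, $\gamma\ge\gamma_0$ and polylogarithmically many rounds. The first row assumes $r<1/2<p$.

### C. A discussion of the threshold

The following heuristic explains the constant and is not used in the proofs. Take a clique of $j$ nodes from one community. Another member is $K^j$ times as likely as an outsider to be adjacent to all of it, but members make up only a fraction $1/q$ of the nodes. The clique therefore stays pure as it grows with probability about
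$$\prod_j\min(1,K^j/q)\approx\exp\!\big[-(\log q)^2/(2\kappa)\big].$$
A sweep makes about $N$ attempts, and the threshold is where one of them succeeds.

In terms of noise, the threshold is $p_{out}=p_{in}\exp[-(\log q)^2/(2\log N)]$. For $N=2048$, $q=140$ and $p_{in}=0.95$ this gives $0.19$, while Ref. [3] measured $0.2$ at $T=0$. Our theorems are asymptotic and concern the best schedule, so the closeness may be accidental.

## V. MANY COMMUNITIES: NO NUCLEUS FORMS

### A. Contacts and insensitive algorithms

Two nodes *meet* when they share a cluster. The *contact graph* $F_t$ joins the pairs that have met by step $t$.

Consider any algorithm that starts from singletons and makes a fixed number of steps. Each step moves a possibly empty subset of one cluster into another cluster or a new one. We call the algorithm *insensitive* if the following holds for each value of its random seed.

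**(P)** If $G'\subseteq G$ and no edge of $G\setminus G'$ lies in the contact graph $F_t$ of the run on $G$, then the runs on $G$ and $G'$ agree through step $t$.

The heat bath algorithm, padded with idle steps, is insensitive. Let the seed contain an independent standard Gumbel variable $g_{t,C}$ for each step $t$ and node set $C$. Choosing the option that maximizes $h(B,C)+Tg_{t,C}$ gives the heat bath probabilities [16]. At $T=0$, use $g$ for the random tie-breaking.

Suppose the two runs agree so far. The schedule has seen the same data, so it picks the same $B$, $T$ and $\gamma$. All pairs between $B$ and the option chosen on $G$ become contacts. That option is therefore still offered on $G'$, with the same score. No other score increases and no new option appears. The choice is the same, and (P) follows by induction.

**Proposition 3.** *Let an insensitive algorithm have contact graphs of maximum degree at most $D$ on every input, where $D\ge1$. Put $m=\lceil\log^2N\rceil$, and assume one of the following.*

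*(i) Only single nodes move, $k=\lceil\sqrt{2\log N/\kappa}\,\rceil+2$, and $q\ge12mDK^k$.*

*(ii) $k=\lceil\sqrt{\log N/\kappa}\,\rceil+1$ and $q\ge12mDK^{3k/2}$.*

*Then w.h.p. no cluster ever contains more than $k$ nodes of one community.*

We fix the seed and prove this in the next two subsections.

### B. Erasing the labels of the first large droplet

We allow *blank* nodes, which belong to no community and carry only their $G_0$ edges. Let $\mathbb P_U$ be the law in which the nodes of $U$ are blank and the others have independent labels. The original law is $\mathbb P=\mathbb P_\emptyset$.

Let $w$ be a fixed set of pairs, each containing a blank node. Such a pair lies in $G_1\setminus G_0$ with probability $p-r=(K-1)r$, and in $G$ with probability $r$. By independence, every function $\psi\ge0$ of the graph and the labels satisfies
$$\mathbb E_U\big[\mathbf 1\{w\subseteq G_1\setminus G_0\}\,\psi(G\cup w)\big]\le(K-1)^{|w|}\,\mathbb E_U\,\psi(G).\tag{4}$$

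A *droplet* at step $t$ is a connected component of the subgraph of $F_t$ induced by one community. Members of a community that share a cluster lie in one droplet, so it suffices to bound droplet sizes. Let $\tau$ be the first step at which a droplet has more than $k$ nodes, or the last step if there is none. For a node set $S$, let $\mathcal E_S$ be the event that $F_\tau[S]$ is connected.

Suppose that $S$ is a droplet of size $s>k$ at step $\tau$. The new contacts of this step join two sets, each contained in an old cluster. Hence $S$ is the union of two older droplets, and $s\le2k$. The number of contacts inside $S$ is at most
$$e(s)=\begin{cases}s(k-1)/2+k&\text{in case (i),}\\ s(s-1)/2&\text{in case (ii).}\end{cases}$$
In case (i) we used that the older droplets have at most $k$ nodes each, and that the moving node gains at most $k$ contacts in $S$.

Let $w=(G_1\setminus G_0)\cap F_\tau[S]$, and let $G_S$ be the graph obtained by making $S$ blank. No node of $S$ has met the rest of its community. Thus $G_S\cup w$ arises from $G$ by deleting only edges outside $F_\tau$. By (P), the two runs agree through step $\tau$. Blanking $S$ creates no larger droplet, and $\tau$ is the first step at which $S$ is connected.

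Consequently the run on $G_S\cup w$, with $S$ blank, has two properties:

- The event $\mathcal E_S$ holds.
- When $S$ first becomes connected, it contains at most $e(s)$ contacts, and these include $w$.

Let $\psi_w$ be the indicator of these properties. The binomial theorem gives $\sum_w(K-1)^{|w|}\psi_w\le K^{e(s)}\mathbf 1_{\mathcal E_S}$. The nodes of $S$ share a label with probability $\sum_a\pi_a^s\le q^{1-s}$. Summing Eq. (4) over $w$ and $S$ yields
$$\mathbb P(\text{some droplet exceeds }k)\le\sum_{s=k+1}^{2k}q^{1-s}K^{e(s)}\sum_{|S|=s}\mathbb P_S(\mathcal E_S).\tag{5}$$

### C. Restoring the labels

Each set $S$ in Eq. (5) comes with its own law, and an algorithm might conceivably seek out the blank nodes. The next lemma, proved in Appendix A, rules this out.

**Lemma 4.** *If $q\ge12mDK^k$ and $v\in U\subseteq S$, then $\mathbb P_U(\mathcal E_S)\le2\,\mathbb P_{U\setminus\{v\}}(\mathcal E_S)+e^{-m}$.*

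Iterating gives $\mathbb P_S(\mathcal E_S)\le2^s[\mathbb P(\mathcal E_S)+e^{-m}]$. The terms with $e^{-m}$ contribute $\exp[O(\log^{3/2}N)-\log^2N]=o(1)$ to Eq. (5).

A graph of maximum degree $D$ has at most $N(4D)^{s-1}$ connected sets of size $s$, as one sees by encoding a rooted plane spanning tree. The remaining terms are therefore at most
$$2N\sum_{s=k+1}^{2k}(8D/q)^{s-1}K^{e(s)}.$$
In case (i), each summand is at most $K^{2k-s(k+1)/2}\le K^{-(k-1)^2/2}$. In case (ii), each is at most $K^{-(s-1)(3k-s)/2}\le K^{-k(k-1/2)}$. By the choice of $k$, both bounds are $N^{-1}e^{-\Omega(\sqrt{\log N})}$. This proves Proposition 3. ∎

### D. Application to the heat bath

It remains to bound the number of contacts. The next lemma is proved in Appendix B.

**Lemma 5.** *Consider the algorithm of Theorem 1 with $R\le N$, and let $k\le\log N$. There is $L=O((1+T_{\max})\log N)$ for which the following holds w.h.p. Up to and including the first step, if any, at which a cluster holds more than $k$ nodes of one community, all clusters have at most $3L$ nodes and all contact degrees are at most $12LR$.*

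Put $D_0=12LR$, and freeze the run after the first step at which a contact degree exceeds $D_0$. Before that step, clusters have at most $D_0+1$ nodes. The frozen algorithm thus has degrees at most $D=2D_0+1$ on every input. Freezing depends only on the partitions, so (P) persists.

For large $c_0$, Eq. (2) implies hypothesis (i) of Proposition 3 when $\xi=\sqrt2$, and hypothesis (ii) when $\xi=3/2$. Hence w.h.p. the frozen run never puts more than $k$ members of a community together. On the event of Lemma 5, the original run agrees with the frozen one through the first step at which it does so. Therefore it never does, and Lemma 5 bounds its cluster sizes throughout. This proves Theorem 1. ∎

## VI. FEW COMMUNITIES: RECOVERY IN TWO SWEEPS

### A. Schedule and growth rates

In case (a) of Theorem 2, put $\gamma_1=\gamma_0$. Case (b) with $p=1$ follows from case (a) on increasing $\gamma_0$. In case (b) with $p<1$, take a large constant $\gamma_1>p/(1-p)$. With $\phi=\phi(\gamma_1)$, we then always have $\log q\le(1-\delta/2)\sqrt{2\log\phi\,\log N}$.

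Let $0<\epsilon\le\min(\delta/4,1/10)$ be a constant, to be fixed in Sec. VI D. Define
$$\log Q=(1-\epsilon)\sqrt{2\log\phi\,\log N},\qquad n=\Big\lfloor\frac{qN}{Q}\Big\rfloor,\qquad M=\Big\lceil\frac{\log N}{4\log(1/r)}\Big\rceil .$$
Then $q\le Q^{1-\epsilon}$, so $n=o(N)$, while $n=N^{1-o(1)}$.

The schedule is as follows. In each of the first $n$ steps, a fair coin chooses between $\gamma_0$ and $\gamma_1$. Afterwards $\gamma=\gamma_0$. The temperature is always $T(\gamma)$.

We also use the positive constants
$$\mu_{in}=p-\gamma_0(1-p),\qquad\mu_{out}=\gamma_0(1-r)-r,\qquad\eta=\frac{\min(\mu_{in},\mu_{out})}{8(1+\gamma_0)}.$$

Call a node *fresh* until it is visited or joined. In this section, fresh singletons are not counted as clusters. A cluster is born with one or two nodes, and it only grows until the postponed nodes are visited. Its *$a$-level* is $j_a(C)=|C\cap V_a|$. The *history* consists of the past coins, the past moves and the labels of the nodes that are no longer fresh.

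Suppose that at least $\eta N/2$ nodes are fresh, and let $v$ be the next one to be visited. Condition on the history, all other labels, and all edges not at $v$. The edges at $v$ affect the probability of an earlier move only through the bounded weight of $\{v\}$ in its denominator. That denominator is $\Omega(N)$ because of the other fresh singletons. The likelihood of the history therefore varies by at most a factor $(1+O(1/N))^N=O(1)$.

It follows that, **up to constant factors, probabilities for the next step can be computed as if $v$ had a uniform label and independently drawn edges.** Means below refer to that law.

Given that $v$ has label $a$, the weights $W(C)=e^{h(\{v\},C)/T}$ are independent. By Eq. (3), $W(C)$ has mean $\phi(\gamma)^{j_a(C)}$ and is at most $r^{-|C|}$. Let $\lambda_a(C)$ be the probability, given the history, that the next node has label $a$ and joins $C$. Then
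$$\lambda_a(C)\le c_1\frac{\phi^{j_a(C)}}{qN},\tag{6}$$
and
$$\lambda_a(C)\ge c_2\frac{\phi^{j_a(C)}}{qN}\quad\text{if }|C|\le2M\text{ and }\sum_{C'}\phi^{j_a(C')}\le N.\tag{7}$$
Equation (6) uses the bound $\Omega(N)$ on the denominator. For Eq. (7), let the coin choose $\gamma_1$, and let $Z$ be the total weight of the other options. Then $W(C)\le N$ and $\mathbb EZ=O(N)$. Independence and Jensen's inequality give $\mathbb E[W/(W+Z)]\ge\mathbb EW/(N+\mathbb EZ)$. The constants $c_1\ge1$ and $c_2>0$ do not depend on $\epsilon$.

### B. Composition of the clusters

Put $k_0=\lceil\log Q/\log\phi\rceil$ and
$$\rho_j=\prod_{i=0}^{j-1}\min\big(1,\,c_1\phi^{i+2}/Q\big).$$
Summing the exponents shows that
$$\rho_j\le O(1/Q)\,\big[O(Q^{-1/2})\big]^{j-1}\ \ (1\le j\le k_0),\qquad \rho_j=N^{-(1-\epsilon)^2+o(1)}\ \ (j\ge k_0).\tag{8}$$

At most $n$ clusters are born in the first $n$ steps. Fix one by its order of birth. Let $i_b$ count the nodes of label $b$ that it gains after birth and by step $n$, so that $j_b-2\le i_b\le j_b$. For any integers $x_b\ge0$,
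$$\mathbb P(i_b\ge x_b\text{ for all }b)\le\prod_b\rho_{x_b}.\tag{9}$$
To see this, keep only the gains whose factors in $\rho$ are below one, sum over their possible times, and apply Eq. (6) to each.

Call a cluster an *$a$-nucleus* if its $a$-level is at least $k_0+2$. W.h.p. the following hold at step $n$, and hence at all earlier steps.

**(A1)** Each cluster has at most $f=O(\sqrt{\log N})$ nodes in total from the labels for which it is not a nucleus.

**(A2)** There are at most $N^{2\epsilon}$ nuclei. For all $a$ and $1\le j\le M$, at most $N^{1/2}\rho_j$ clusters have $a$-level at least $j$ and are nuclei for another label. In particular, no cluster is a nucleus for two labels.

**(A3)** For all $a$, $\sum_C\phi^{\min(j_a(C),M)}\le N$.

For (A1), put $z=Q^{\epsilon/2}$. Equations (8) and (9) give
$$\mathbb E\,z^{\sum_b\min(i_b,k_0)}\le\Big(1+\sum_{j=1}^{k_0}\rho_jz^j\Big)^q=\big(1+O(z/Q)\big)^q=O(1).$$
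Hence w.h.p. $\sum_b\min(i_b,k_0)\le2\log N/\log z$ in every cluster. This sum only increases with time, so (A1) holds at all steps up to $n$.

For (A2), the expected number of nuclei is at most $nq\rho_{k_0}=N^{2\epsilon-\epsilon^2+o(1)}$. The second count has mean at most $nq\rho_{k_0}Q^2\rho_j\le N^{1/5}\rho_j$. Apply Markov's inequality and a union bound over the $N^{o(1)}$ pairs $(a,j)$.

For (A3), clusters with $i_a=0$ contribute at most $\phi^2n=o(N)$. Since $\phi^M=O(N^{1/4})$, the others contribute at most $\phi^2n\sum_{j=1}^M\rho_j\phi^j=O(N/Q)$ in mean. The failure probability over all labels is $O(q/Q)=o(1)$.

These properties are determined by the history. In the next two subsections we stop the process if one fails, which changes probabilities by $o(1)$.

### C. Every community forms a nucleus

Let $\tau_a$ be the first step at which some cluster has $a$-level $M$. We show that w.h.p. $\tau_a\le n/2$ for all $a$. Before $\tau_a$, (A3) supplies the sum condition in Eq. (7).

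Consider $M$ consecutive stages of $\lfloor n/(2M)\rfloor$ steps each. At every step, a node of label $a$ joins a fresh singleton with probability $\Omega(1/q)$. The first stage thus produces $m_1=\Omega(N/(MQ))$ clusters of $a$-level at least one.

Let $k_1$ be the least integer with $\phi^{k_1}\ge Q\log^4N$. With a small constant $c$, put
$$m_{j+1}=m_j\min\big(1/2,\ c\,\phi^j/(MQ)\big),\qquad j<k_1.$$
Since $k_1=O(\sqrt{\log N})$, we have $m_j\ge N^{1-o(1)}\rho_j\ge N^\epsilon$.

Suppose that a stage begins with $m_j$ clusters of level at least $j$. While fewer than half of them exceed level $j$, (A2) leaves at least $m_j/4$ that have level exactly $j$ and are not nuclei for another label. By (A1), these have at most $2M$ nodes. Each step therefore raises one of them with probability at least $c_2m_j\phi^j/(4qN)$. By comparison with a binomial variable, the stage ends with $m_{j+1}$ clusters of level at least $j+1$, except with probability $e^{-\Omega(N^\epsilon)}$.

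After $k_1$ stages, follow one cluster of level at least $k_1$. It is an $a$-nucleus, so it has at most $f$ nodes of other labels. By Eq. (7), it gains a level in each later stage, except with probability $e^{-\Omega(\log^3N)}$. Thus $\tau_a$ occurs within the $M$ stages.

### D. One nucleus wins

Put $\alpha=\mu_{in}/[8T(\gamma_0)\log(1/r)]\le1/8$ and $M'=\lfloor\alpha M/2\rfloor$.

Consider two $a$-nuclei before $\tau_a$, and suppose that the lower of their levels has just become $i$. Call one of level $i$ the trailer. While the other has level at least $i+l$, Eqs. (6) and (7) bound the chance that the trailer gains first by $c_1/(c_1+c_2\phi^l)$. The trailer therefore never gains again before $\tau_a$ with probability at least
$$c_3=\prod_{l\ge0}\big(1+c_1\phi^{-l}/c_2\big)^{-1}>0.$$
Both nuclei reach level $M'$ by $\tau_a$ with probability at most $(1-c_3)^{M'-k_0-2}=N^{-c_4+o(1)}$, where $c_4>0$ does not depend on $\epsilon$.

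Fix $\epsilon<c_4/5$, and take a union bound over pairs among the first $N^{2\epsilon}$ nuclei to appear. W.h.p., at step $\tau_a$ one cluster $C_a$ has $a$-level $M$ and all others have $a$-level below $M'$. We call $C_a$ the *leader*.

Now consider the next $\Delta=\lceil N^{1-\alpha/2}\rceil\le n/2$ steps. By Eq. (6), a given other cluster reaches level $2M'$ with probability at most
$$\big(c_1\Delta\phi^{2M'}/N\big)^{M'}=\big[O(N^{-\alpha/4})\big]^{M'},$$
so w.h.p. none does. At a $\gamma_0$-step, a node of label $a$ gives the leader a weight of at least $e^{\mu_{in}M/(2T)}\ge N^\alpha$ with probability at least $1/2$. The other weights are independent of this, and by (A3) their total has mean $O(N)$. The leader thus gains a level with probability $\Omega(N^{\alpha-1}/q)$ per step. By Chernoff's bound, w.h.p. every leader reaches level $\log^2N$ within its $\Delta$ steps.

From then on, suppose that the leader has at most $f$ nodes of other labels and that all other $a$-levels are $O(\log N)$. Two facts hold.

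- At a $\gamma_0$-step, a node of label $a$ joins the leader except with probability $e^{-\Omega(\log^2N)}$. Indeed, the leader's weight is $e^{\Omega(\log^2N)}$ by Hoeffding's inequality, while the other weights have total mean $N^{O(1)}$.
- If $\gamma_1\ne\gamma_0$, every coupling has negative mean at a $\gamma_1$-step. For a large constant $c_5$, the step then joins a cluster of more than $c_5\log N$ nodes with probability at most $N^{-2}$.

By induction, the other $a$-levels remain $O(\log N)$. At step $n$, therefore, every community has its own leader, with level at least $\log^2N$ and at most $f$ nodes of other labels. All other clusters have $O(\log N)$ nodes.

### E. Completion of the partition

Continue until the sweep passes node $(1-\eta)N$. At least $\eta N/2$ nodes stay fresh, and by the first fact above every visited node w.h.p. joins its own leader.

A node of $V_a$ that is now outside $C_a$ has index at most $2n$, has index above $(1-\eta)N$, or was joined while fresh during the first $n$ steps. The first two groups contain $(\eta+o(1))N/q$ nodes of $V_a$. Given the graph and labels, each of the first $n$ steps picks a particular fresh singleton with probability $O(1/N)$, so the third group contains $O(n/q)$ of them. Chernoff's bound makes these estimates simultaneous in $a$. Hence
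$$|C_a\triangle V_a|\le2\eta N/q\quad\text{for all }a.\tag{10}$$

W.h.p., for all $v$ and $b$, the quantity $h(\{v\},V_b\setminus\{v\})$ equals $(\mu_{in}+o(1))N/q$ if $v\in V_b$, and $-(\mu_{out}+o(1))N/q$ otherwise. By Eq. (10) and the choice of $\eta$, every node then has $h\ge\mu_{in}N/(2q)$ for its own leader, $h\le0$ for the other leaders, and $h=O(\log N)$ for all remaining options.

Each further step thus sends its node to the correct leader, except with probability $Ne^{-\Omega(N/q)}$. Such moves preserve Eq. (10) and enlarge no other cluster. After the second sweep, $C_a=V_a$ for all $a$. This proves Theorem 2. ∎

## VII. CONCLUSIONS

At fixed positive noise, the heat bath algorithm is limited by nucleation. The threshold in $q$ can lie far below the point where equilibrium order disappears or efficient recovery becomes difficult. For node moves and polylogarithmically many sweeps, a simple schedule reaches $\log q=\sqrt{2\kappa\log N}$, and no schedule of the kind considered here does better.

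The lower bound stops short of $q$ sweeps, after which nodes can meet their own communities by chance. The heuristic of Sec. IV C suggests a waiting time of $\exp\Theta(\log^2q)$ steps, which we have not proved. We also do not know whether merge sweeps attain the constant $3/2$. Finally, Theorem 1 weakens as $T_{\max}$ grows, and it does not cover resolutions that approach the noise level, as the effective resolution of modularity does.

## APPENDIX A: RESTORING ONE LABEL

*Proof of Lemma 4.* Work under $\mathbb P_U$, so that $v$ is blank. Let $x$ and $y$ be its neighbourhoods in $G_0$ and $G_1$. "Run $x'$" means the run on the graph in which the neighbourhood of $v$ is replaced by $x'$. The time $\tau$ always refers to run $x$. For a set $I$ of labels, put
$$V_I=\bigcup_{b\in I}V_b,\qquad x^I=x\cup(y\cap V_I).$$
Giving $v$ the label $b$ produces run $x^{\{b\}}$. Call $b$ *active* if $v$ meets $V_b$ by step $\tau$ in that run, and let $\mathcal N$ be the number of active labels. We will show that
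$$\mathbb E_U\binom{\mathcal N}{m}\le(2DK^k)^m.\tag{A.1}$$

This suffices, since it gives $\mathbb P_U(\mathcal N\ge q/2)\le(4mDK^k/q)^m\le e^{-m}$. When $\mathcal N<q/2$, an independent label for $v$ is inactive with probability at least $1/2$. By (P), an inactive label leaves the run unchanged through step $\tau$, and it adds only the droplet $\{v\}$. It therefore preserves both $\tau$ and $\mathcal E_S$.

To prove Eq. (A.1), let $I$ be a nonempty set of labels and $w$ a set of nodes. Say that $(I,w)$ *fits* $x'$ if $v$ meets $V_I$ in run $x'$, and the set $X\subseteq V_I$ that it meets at the first such step satisfies two conditions:

- $X$ contains $w$.
- $X$ has between $1$ and $k$ nodes of each label in $I$.

The node $v$ meets at most $D$ labels, and $x'$ and $I$ determine $X$. For every $x'$ and $j$, therefore,
$$\sum_{(I,w)\text{ fits }x',\ |I|=j}(K-1)^{|w|}\le(DK^k)^j.\tag{A.2}$$

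Take a set $\bar I_1$ of $m$ active labels. We split it into pieces as follows. If $\bar I_i$ is nonempty, then $v$ meets $V_{\bar I_i}$ by step $\tau$ in run $x^{\bar I_i}$. Otherwise, by (P), run $x^{\{b\}}$ would agree with that run through $\tau$ for each $b\in\bar I_i$, and $b$ would be inactive.

Let $t_i$ be the first such step, $X_i$ the set of nodes of $V_{\bar I_i}$ met then, and $I_i$ the set of their labels. Put
$$w_i=(X_i\cap y)\setminus x,\qquad\bar I_{i+1}=\bar I_i\setminus I_i.$$
By (P), run $x^{\bar I_i}$ agrees with run $x$ before $t_i$. The set $X_i$ lies in one cluster at step $t_i-1<\tau$, so it has at most $k$ nodes of each label.

When no labels remain, put $x_i=x\cup w_i\cup w_{i+1}\cup\cdots$. Then $x_i\subseteq x^{\bar I_i}$, and the difference lies in $V_{\bar I_i}\setminus X_i$. By (P), runs $x_i$ and $x^{\bar I_i}$ agree through $t_i$. Hence $(I_i,w_i)$ fits $x_i$.

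Distinct sets $\bar I_1$ give distinct sequences $(I_i,w_i)$. Thus $\binom{\mathcal N}{m}$ is at most the number of sequences with the following properties:

- The sizes $|I_i|$ sum to $m$.
- The $w_i$ are disjoint, and their union $w$ lies in $y\setminus x$.
- Each $(I_i,w_i)$ fits $(x\cup w)\setminus(w_1\cup\dots\cup w_{i-1})$.

Apply Eq. (4) to each sequence. This replaces $x\cup w$ by $x$ at the cost of a factor $\prod_i(K-1)^{|w_i|}$. For given sizes $|I_i|$, sum from the last pair to the first using Eq. (A.2). The result is at most $(DK^k)^m$. There are $2^{m-1}$ choices of sizes, which proves Eq. (A.1). ∎

## APPENDIX B: CLUSTER SIZES

*Proof of Lemma 5.* The empty option has weight one. An option with $h<-4T_{\max}\log N$ is therefore chosen with probability at most $N^{-4}$. There are at most $2N^2$ steps and $N$ options per step, so w.h.p. no such option is ever chosen.

Follow one cluster through a sweep. Let $Y$ be its set of nodes at the start, which is empty if the cluster is opened during the sweep. Let $X$ be the set of nodes placed in it so far. The cluster is contained in $X\cup Y$, and it equals $X$ at the end of the sweep. The values of $h$ at the placements add up to a sum of couplings over two sets of pairs:

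- $E_1$, the pairs in $X$ that belong to different blocks.
- $E_2$, the pairs of $v\in X$ and $u\in Y$ such that $u$ is visited after $v$.

Let $J^0$ be the couplings of $G_0$ at resolution $\gamma_0$, and write their mean as $-2\mu<0$. Choose $\lambda>0$ with $\mathbb Ee^{\lambda(J^0+\mu)}\le1$. For any fixed set $E$ of pairs, $\sum_E(J^0+\mu)$ exceeds $z$ with probability at most $e^{-\lambda z}$.

The sets $E_1$ and $E_2$ are determined by $X$, $Y$ and an ordering of $X\cup Y$ with ties. There are at most $N^{3s}$ such choices with $|X|+|Y|=s$. Hence w.h.p., for all of them,
$$\sum_{E_i}J^0\le-\mu|E_i|+\frac4\lambda\,(|X|+|Y|)\log N,\qquad i=1,2.$$

An actual coupling is at most $J^0$, except inside a community, where it is at most $J^0+1+\gamma_0$. During the period covered by the lemma, a placed node finds at most $k$ members of its community in the cluster that it joins. Therefore
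$$-4T_{\max}|X|\log N\le-\mu|E_1|+\frac8\lambda(|X|+|Y|)\log N+(1+\gamma_0)k|X|.$$

If the blocks have at most $b$ nodes, then $|E_1|\ge|X|(|X|-b)/2$. It follows that $|X|(|X|-b)\le\Lambda(|X|+|Y|)$ for some $\Lambda=O((1+T_{\max})\log N)$, and so
$$|X|\le\max\big(|Y|/4,\ b+5\Lambda\big).$$

Put $L=1+5\Lambda$. A node sweep that starts from clusters of size at most $2L$ has $|X|\le L$. A merge sweep that starts from clusters of size at most $L$ has $|X|\le2L$. By induction over the rounds, $|X|+|Y|\le3L$ always.

During a sweep, a node lies in at most two clusters, so it meets at most $6L$ nodes. There are at most $2R$ sweeps, which gives the degree bound $12LR$. ∎
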